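# A short proof of consistency and asymptotic normality for density estimators based on kernel sequences

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Viollaz (1989) proved mean square consistency, a variance formula and asymptotic normality for density estimators built from a general kernel sequence on a compact interval. The results hold at a continuity point of the density, under integrability, regularity and growth conditions. We give a short self-contained proof under the same or weaker hypotheses. The mean is found by integrating over level sets. The variance and the Gaussian limit follow from one limit formula applied to three test functions.

We also shorten the treatment of Jacobi estimators. At an interior continuity point where the density is positive, they are asymptotically normal whenever the number of terms tends to infinity and is $o(n)$, under an integrability condition if a Jacobi parameter is negative.

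## 0. INTRODUCTION AND SUMMARY

### 0.1. Introduction

Kernel estimators and orthogonal series estimators of a density are both averages of functions that concentrate at a point. Their local theory goes back to Parzen (1962), Leadbetter (1963) and Watson and Leadbetter (1964). General delta sequences were studied by Walter and Blum (1979) and Susarla and Walter (1981).

Viollaz (1989), cited below as [V], considered a class of kernels which may have unbounded $L^1$ norms and may grow near the ends of the interval. Its main result is the group of Theorems 2.2.1–2.2.4 and 2.3.1, on the mean, variance, mean square error and limit law of the estimator.

The proof in [V] is the only one we know in this generality. It quotes convergence theorems for singular integrals from Lebesgue (1909) and Alexits (1961). It then checks that the normalized square of a kernel sequence is another kernel sequence, and applies that theory a second time. The variance is obtained by two arguments under two sets of hypotheses, one of which needs a further estimate of the $L^1$ norm of the kernel.

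The present proof makes two simplifications.

(1) The two convergence theorems needed for the mean get one short proof. Their hypotheses serve the same purpose, which is to bound the integral of the kernel over level sets. The bounded convergence theorem does the rest.

(2) The variance and the limit law need no theory of singular integrals. A single formula, [2.2] below, gives the second moment, shows that the squared mean is negligible, and verifies Lindeberg's condition. Several hypotheses of [V] drop out as a result.

Section 1 contains two lemmas, and Section 2 deduces the main theorem. These sections use only basic real analysis and Lindeberg's central limit theorem. Section 3, which is not needed for the main theorem, treats Jacobi polynomials. There the oscillatory integral estimates of Appendix A of [V] are replaced by a comparison with the Cesàro kernel.

The tools are classical. Integration over level sets is borrowed from the proof of the portmanteau theorem (Billingsley (1999), Theorem 2.1). Normalizing the squared kernel, and proving by Schwarz's inequality that its mass diverges, are ideas of Leadbetter (1963) and Watson and Leadbetter (1964), also used in [V]. Our contribution is the shorter route through them.

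### 0.2. The Estimator

Integrals without limits are over a compact interval $[a,b]$, with respect to Lebesgue measure. Let $\rho$ and $w$ be positive and continuous on $(a,b)$, with $\int\rho<\infty$ and $\int w^2\rho<\infty$. Then also $\int w\rho<\infty$. Fix $x\in[a,b]$ and put $I_\lambda=[a,b]\cap[x-\lambda,x+\lambda]$.

**Definition 0.2.1.** *Real Borel functions $k_m(t)=k_m(x,t)$ on $[a,b]$ form a kernel sequence at $x$ if, for every $\lambda>0$:*

*a) $\int_{I_\lambda}k_m\rho\to1$, and $\int_{J\setminus I_\lambda}k_m\rho\to0$ for every interval $J\subset[a,b]$;*

*b) $|k_m|\le L_\lambda w$ outside $I_\lambda$, with $L_\lambda$ independent of $m$;*

*c) each function $k_m/w$ is bounded.*

This is the setting of Definition 2.1.1 of [V]. Given independent observations $X_1,\dots,X_n$ of a random variable $X$ with density $f$, and $m=m(n)\to\infty$, define

$$f_n(x)=\frac1n\sum_{j=1}^n (k_m\rho)(X_j),\qquad N_m=\int k_m^2\rho, \qquad [0.1]$$

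where $k_m\rho$ is zero outside $[a,b]$. By c), $N_m$ is finite. It is denoted by $\alpha_m(x)$ in [V].

The study of the mean requires one of the following hypotheses. The bounds in them are Conditions 1.1.1 and 1.1.2 of [V].

**(H1)** There is a constant $K$ with $|\int_Jk_m\rho|\le K$ for all $m$ and all intervals $J\subset[a,b]$, and $f$ has bounded variation on some $I_\lambda$.

**(H2)** There is a constant $K$ with $\int|k_m|\rho\le K$ for all $m$.

## 1. TWO RESULTS ABOUT KERNEL SEQUENCES

In Sections 1 and 2, $(k_m)$ is a kernel sequence at $x$.

### 1.1. The Singular Integral

**Lemma 1.1.1.** *If the density $f$ is continuous at $x$, $\int fw\rho<\infty$, and (H1) or (H2) holds, then $\int k_mf\rho\to f(x)$.*

**Proof.** We first note that

$$\int k_mg\rho\to g(x)\quad\text{if }\int|g|w\rho<\infty\text{ and }g\text{ is constant on some }I_\lambda. \qquad [1.1]$$

Indeed, the integral over $I_\lambda$ tends to $g(x)$ by a). On $H=[a,b]\setminus I_\lambda$, conditions a) and b) give, for every step function $s$,

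$$\limsup_m\Big|\int_Hk_mg\rho\Big|\le L_\lambda\int_H|g-s|\,w\rho .$$

Step functions are dense in $L^1(w\rho\,dt)$, so [1.1] follows.

Choose $I=I_\lambda$ on which $f$ is bounded and, under (H1), of bounded variation. By [1.1], the integral of $k_mf\rho$ outside $I$ tends to zero. On $I$ write $f=g_1-g_2$, with each $g_i$ bounded, nonnegative and continuous at $x$. Under (H1) take the $g_i$ nondecreasing, by Jordan's decomposition. Under (H2) take $g_1=f$ and $g_2=0$.

Let $g$ be either $g_i$, and let $E_y=\{t\in I:g(t)>y\}$. Under (H1) this set is an interval, so in both cases $|\int_{E_y}k_m\rho|\le K$. For $y\ne g(x)$ the indicator of $E_y$ is constant near $x$, so [1.1] applies to it. By Fubini's theorem and bounded convergence,

$$\int_Ik_mg\rho=\int_0^{\sup g}\Big(\int_{E_y}k_m\rho\Big)dy\ \longrightarrow\ \int_0^{\sup g}1_{\{y<g(x)\}}\,dy=g(x).\qquad\blacksquare$$

### 1.2. The Squared Kernel

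**Lemma 1.2.1.** *If $g$ is continuous at $x$ and $\int|g|w^2\rho<\infty$, then $N_m^{-1}\int k_m^2g\rho\to g(x)$.*

**Proof.** Schwarz's inequality gives $(\int_{I_\lambda}k_m\rho)^2\le N_m\int_{I_\lambda}\rho$. The left side tends to one, and $\int_{I_\lambda}\rho$ is arbitrarily small for small $\lambda$. Hence $N_m\to\infty$. By b),

$$\Big|\frac1{N_m}\int k_m^2g\rho-g(x)\Big|\le\sup_{I_\lambda}|g-g(x)|+\frac{L_\lambda^2}{N_m}\int|g-g(x)|\,w^2\rho .$$

Let $m\to\infty$ and then $\lambda\to0$. $\blacksquare$

## 2. LOCAL BEHAVIOUR OF THE ESTIMATOR

### 2.1. Consistency, Variance and Asymptotic Distribution

**Theorem 2.1.1.** *Let $f_n(x)$ be given by [0.1], and let $f$ be continuous at $x$.*

*(i) If $\int fw\rho<\infty$ and (H1) or (H2) holds, then $Ef_n(x)\to f(x)$.*

*For the remaining parts assume that $\int fw^2\rho^2<\infty$, and that $\rho$ is finite, positive and continuous at $x$ (as it always is when $a<x<b$).*

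*(ii) $n\operatorname{Var}f_n(x)/N_m\to\rho(x)f(x)$.*

*(iii) If $f(x)>0$ and, for some $\lambda>0$,*

$$\sup_{I_\lambda}|k_m|\rho=o\big(\sqrt{nN_m}\big), \qquad [2.1]$$

*then*

$$\frac{\sqrt n\,[f_n(x)-Ef_n(x)]}{\sqrt{N_m\rho(x)f(x)}}\xrightarrow{L}N(0,1).$$

*(iv) If (H1) or (H2) holds and $N_m=o(n)$, then $E[f_n(x)-f(x)]^2\to0$.*

**Proof.** The estimator is the mean of $n$ independent copies of $Y=(k_m\rho)(X)$. Since $EY=\int k_mf\rho$, part (i) is Lemma 1.1.1.

For a bounded Borel function $u$ on $[a,b]$ which is continuous at $x$, Lemma 1.2.1 with $g=f\rho u$ gives

$$\frac{E[Y^2u(X)]}{N_m}\longrightarrow\rho(x)f(x)u(x). \qquad [2.2]$$

We use three choices of $u$.

With $u=1$ we get $EY^2/N_m\to\rho(x)f(x)$.

With $u(t)=|t-x|^{1/2}$, Schwarz's inequality gives

$$(EY)^2\le E[Y^2u(X)]\int\frac fu=o(N_m).$$

The last integral is finite because $f$ is a density bounded near $x$. These two relations prove (ii).

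With $u$ the indicator of $[a,b]\setminus I_\lambda$ we get $E[Y^2;X\notin I_\lambda]=o(N_m)$. Now assume the hypotheses of (iii), and put $Z=Y-EY$ and $\sigma^2=EZ^2\sim N_m\rho(x)f(x)$. By [2.1] and the bound on $EY$, we have $|Z|=o(\sigma\sqrt n)$ uniformly on the event $X\in I_\lambda$. So, for each $\epsilon>0$ and all large $n$,

$$E[Z^2;|Z|>\epsilon\sigma\sqrt n]\le 2E[Y^2;X\notin I_\lambda]+2(EY)^2=o(\sigma^2).$$

This is Lindeberg's condition, and (iii) follows.

Finally, $(\int fw\rho)^2\le\int fw^2\rho^2<\infty$, so (iv) follows from (i) and (ii). $\blacksquare$

### 2.2. Comparison with the Original Statements

**Remark 2.2.1.** Parts (i) and (iv) are Theorems 2.2.1 and 2.2.4 of [V]. Part (ii) contains the variance limits of Theorems 2.2.2 and 2.2.3, without assuming (H1), (H2) or boundedness of $f$. The assumption on $\rho$ at $x$ is implicit in [V], which divides by $\rho(x)$ and uses the continuity of $f\rho$ at $x$.

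Part (iii) contains Theorem 2.3.1 of [V]. That theorem assumes $\sup_{[a,b]}|k_m|\rho=O(N_m^\gamma)$ and $N_m^{2\gamma-1}=o(n)$, which together imply [2.1].

**Remark 2.2.2.** The uniform version in Remark 2.2.1 of [V] follows from the pointwise one. Suppose that a), b) and any bound $K$ being used hold uniformly for $x\in[c,d]$. Let $f$ be continuous on $[c,d]$, and of bounded variation there if (H1) is used. Keep the integrability assumptions.

Let $m_j\to\infty$ and $x_j\to x\in(c,d)$. For large $j$, points at distance more than $\lambda$ from $x$ are at distance more than $\lambda/2$ from $x_j$. Also $\int k_{m_j}(x_j,t)\rho(t)\,dt\to1$. Thus the functions $k_{m_j}(x_j,\cdot)$ form a kernel sequence at $x$, with c) covering the finitely many remaining indices in b). Applying the theorem to all such sequences shows that (i) and (ii) hold uniformly on compact subsets of $(c,d)$.

**Remark 2.2.3.** Theorem 2.2.3 of [V] also asserts that $n\operatorname{Var}f_n(x)\le\rho(x)N_m\sup f$ for all $m$. This inequality is false as printed. Take $\rho(t)=1-t^2$ and $f=1/2$ on $[-1,1]$, with the Jacobi kernel $k_0=3/4$. The left side is a positive constant, while the right side tends to zero as $x\to1$. The correct bound, $N_m\sup(f\rho)$, is immediate from $EY^2=\int k_m^2\rho^2f$.

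## 3. ESTIMATORS DERIVED FROM JACOBI POLYNOMIALS

### 3.1. Introduction

Let $[a,b]=[-1,1]$ and $\alpha,\beta>-1$. Fix $x=\cos\theta$ with $0<\theta<\pi$. Put

$$\rho(t)=(1-t)^\alpha(1+t)^\beta,\qquad w(t)=(1-t)^{-\max(\alpha/2+1/4,\,0)}(1+t)^{-\max(\beta/2+1/4,\,0)}.$$

Then $\int w^2\rho<\infty$. Let $p_{\nu,j}$ be the orthonormal polynomials, with positive leading coefficients, for the weight $\rho_j=(1-t^2)^j\rho$, and write $p_\nu=p_{\nu,0}$. Define

$$\hat k_m(t)=\sum_{\nu=0}^mp_\nu(x)p_\nu(t),\qquad \tilde k_m(t)=\frac1m\sum_{\nu=0}^{m-1}\hat k_\nu(t)=\sum_{\nu=0}^m\Big(1-\frac\nu m\Big)p_\nu(x)p_\nu(t).$$

The corresponding estimators are $\hat f_n$ and $\tilde f_n$. Set $\kappa=1$ for the first and $\kappa=1/3$ for the second. Constants may depend on $x,\alpha,\beta$.

We use four standard facts from Szegő (1939), written in orthonormal form. The first is the bound (Theorem 7.32.2)

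$$|p_\nu(t)|\le C(1-t+\nu^{-2})^{-\alpha/2-1/4}(1+t+\nu^{-2})^{-\beta/2-1/4},\qquad\nu\ge1. \qquad [3.1]$$

In particular $|p_\nu|\le Cw$ for all $\nu\ge0$. Darboux's formula (Theorem 8.21.8) gives, with $\varphi$ independent of $\nu$,

$$\pi\sqrt{1-x^2}\,\rho(x)\,p_\nu(x)^2=1+\cos(2\nu\theta+\varphi)+o(1). \qquad [3.2]$$

The Christoffel–Darboux formula (Theorem 3.2.2) reads

$$(t-x)\hat k_\nu(t)=d_\nu[p_\nu(x)p_{\nu+1}(t)-p_{\nu+1}(x)p_\nu(t)], \qquad [3.3]$$

where $d_\nu=\int tp_\nu p_{\nu+1}\rho\in(0,1]$. Finally, Rodrigues' formula and the values of the norms, (4.3.1) and (4.3.3), give

$$(\rho_{j+1}p_{\nu-1,j+1})'=-\sqrt{\nu(\nu+\alpha+\beta+2j+1)}\;\rho_jp_{\nu,j},\qquad\nu\ge1. \qquad [3.4]$$

### 3.2. Technical Lemmas

**Lemma 3.2.1.** *Both $(\hat k_m)$ and $(\tilde k_m)$ are kernel sequences at $x$, and*

$$\rho(x)N_m\sim\frac{\kappa m}{\pi\sqrt{1-x^2}}.$$

**Proof.** For $\hat k_m$, conditions b) and c) follow from $|p_\nu|\le Cw$ and [3.3]. The Jacobi coefficients of the bounded function $1_{J\setminus I_\lambda}(t)/(t-x)$ tend to zero by Bessel's inequality. Hence [3.3] gives $\int_{J\setminus I_\lambda}\hat k_m\rho\to0$. Together with $\int\hat k_m\rho=1$, this proves a). All three conditions pass to the averages $\tilde k_m$.

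By orthonormality, $N_m=\sum_{\nu\le m}a_\nu^2p_\nu(x)^2$, with $a_\nu=1$ or $a_\nu=1-\nu/m$. Insert [3.2]. The cosine terms contribute $O(1)$ by partial summation, and $\sum a_\nu^2\sim\kappa m$. $\blacksquare$

The first half of the next proof is a version of Carleman's $L^2$ method, used for orthogonal polynomials by Freud and Tandori (see Alexits (1961)). The second half adapts the usual proof that Fourier sums of a function of bounded variation are bounded (Zygmund (1959), Chapter III).

**Lemma 3.2.2.** *The integrals $\int|\tilde k_m|\rho$ and $\int_J\hat k_m\rho$ are bounded, uniformly in $m$ and in the interval $J\subset[-1,1]$.*

**Proof.** Averaging [3.3] shows that $(t-x)\tilde k_m(t)$ is a combination of $p_0,\dots,p_m$ with coefficients $O(1/m)$. Thus $\int(t-x)^2\tilde k_m^2\rho=O(1/m)$. Since $\rho$ is integrable and bounded near $x$,

$$\Big(\int|\tilde k_m|\rho\Big)^2\le\int[1+m^2(t-x)^2]\,\tilde k_m^2\rho\ \cdot\int\frac{\rho}{1+m^2(t-x)^2}=O(m)\,O(1/m).$$

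For the second bound, b) allows us to assume that $J$ lies in a fixed $I_\lambda\subset(-1,1)$. There the $p_{\nu,1}$ are uniformly bounded, by [3.1] with shifted parameters. So [3.4] gives $|\int_Jp_\nu\rho|\le C/\nu$, and

$$\Big|\int_J\hat k_m\rho\Big|\le\int|\tilde k_m|\rho+\frac1m\sum_{\nu=1}^m\nu\,|p_\nu(x)|\,\Big|\int_Jp_\nu\rho\Big|=O(1).\qquad\blacksquare$$

### 3.3. Local Properties of the Jacobi Estimators

**Theorem 3.3.1.** *Let $f$ be continuous at $x\in(-1,1)$, and let $m\to\infty$.*

*(i) If $\int fw\rho<\infty$, then $E\tilde f_n(x)\to f(x)$. If in addition $f$ has bounded variation near $x$, then $E\hat f_n(x)\to f(x)$.*

*(ii) Suppose that $\int fw^2\rho^2<\infty$, or that $\alpha,\beta\ge0$. Then either estimator satisfies*

$$\frac nm\operatorname{Var}f_n(x)\to v=\frac{\kappa f(x)}{\pi\sqrt{1-x^2}}.$$

*If also $f(x)>0$ and $m=o(n)$, then $\sqrt{n/m}\,[f_n(x)-Ef_n(x)]\xrightarrow{L}N(0,v)$.*

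*In particular, either estimator is mean square consistent when $m=o(n)$ and the hypotheses for both its mean and its variance hold.*

**Proof.** On any $I_\lambda\subset(-1,1)$ we have $|k_m|\rho=O(m)$, so [2.1] holds when $m=o(n)$. Theorem 2.1.1 and the two lemmas give all the assertions, except for the alternative $\alpha,\beta\ge0$.

For that alternative it suffices to prove [2.2], the only place where the variance and the limit law used the integrability assumption. Choose $I_\lambda$ on which $f$ is bounded. Lemma 1.2.1 applies to $f\rho u1_{I_\lambda}$, so it remains to show that $E[Y^2;X\notin I_\lambda]=o(m)$.

When $\alpha,\beta\ge0$, [3.1] gives $\rho|p_\nu|\le C\sqrt{\nu+1}$. By [3.3], the functions $k_m^2\rho^2/m$ are then uniformly bounded outside $I_\lambda$. By b), they tend to zero almost everywhere on that set. Bounded convergence with respect to $f\,dt$ completes the proof. $\blacksquare$

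**Remark 3.3.1.** The limit law in Theorem 3.4.5 of [V] requires $\alpha,\beta>0$ and $m=O(n^{1/(2+2\max(\alpha,\beta))})$. Section 2.4 of [V] asks for a better growth condition, noting that its own excludes the Chebyshev polynomials of the first kind. The local condition [2.1] admits every Jacobi system.

### 3.4. Uniform Rate over Classes of Densities

For an integer $r\ge1$ and $\gamma>0$, let $A_{r\gamma}$ be the class of densities for which, on $[-1,1]$, $f^{(r-1)}$ is absolutely continuous and $f^{(r)}$ has total variation at most $\gamma$. The coefficient estimate used below is known; see Xiang and Liu (2020).

**Theorem 3.4.1.** *Let $\alpha,\beta>-1/2$, $x\in(-1,1)$ and $m\asymp n^{1/(2r+1)}$. Then*

$$\sup_{f\in A_{r\gamma}}E[\hat f_n(x)-f(x)]^2=O(n^{-2r/(2r+1)}).$$

**Proof.** On $[-1,1]$, $f$ differs by at most $\gamma$ from its Taylor polynomial $T$ of degree $r$ at zero. Hence $\int|T|\le1+2\gamma$. All norms on polynomials of degree at most $r$ are equivalent, so $f$ is bounded on $[-1,1]$ uniformly over the class.

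Since $\alpha,\beta>-1/2$, we have $\int w^2\rho^2<\infty$. Lemma 1.2.1 with $g=\rho$ therefore gives

$$n\operatorname{Var}\hat f_n(x)\le C\int\hat k_m^2\rho^2=O(m).$$

For $\nu>r$, integrate $c_\nu=\int fp_\nu\rho$ by parts $r+1$ times, using [3.4]. The boundary terms vanish, and

$$|c_\nu|\le C\nu^{-r-1}\Big|\int\rho_{r+1}\,p_{\nu-r-1,r+1}\,df^{(r)}\Big|\le C\gamma\,\nu^{-r-1}.$$

The integrand is uniformly bounded by [3.1], because both shifted parameters exceed $1/2$.

By Theorem 3.3.1(i), the series $\sum c_\nu p_\nu(x)$ converges to $f(x)$. The bias is thus $-\sum_{\nu>m}c_\nu p_\nu(x)=O(m^{-r})$. The mean square error is $O(m/n+m^{-2r})$, uniformly over the class. $\blacksquare$

**Remark 3.4.1.** This contains Theorem 3.6.1 of [V], and removes the factor $\log n$ from Theorem 3.6.2 when $\alpha,\beta>-1/2$.

The restriction on the parameters cannot be dropped. If $\alpha\le-1/2$, then $\rho^2$ is not integrable at $1$. For $f=1/2$ on $[-1,1]$, the estimator then has infinite variance whenever $\hat k_m(x,1)\ne0$. For each $m$ this holds at all but finitely many $x$. The case $\beta\le-1/2$ is symmetric. Theorems 3.4.4 and 3.6.2 of [V] therefore need an additional hypothesis for such parameters.
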